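# On the Phases of the Posterior in Bayesian Graphical Models with a Hidden Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We measure how strongly large-sample inference in the network $Y_1\to Y_2\to Y_3$, with $Y_2$ hidden, can depend on the hyperparameter $\alpha$ of a symmetric Dirichlet prior. We assume that the model is correct, that the true table of $(Y_1,Y_3)$ is strictly positive, and that its rank equals the number $r$ of hidden states. The values of $\alpha$ fall into intervals, called phases, and posteriors from different phases are asymptotically singular. We show that the largest possible number of phases is $2^{\Theta(r^2)}$. For the lower bound we construct, for large $r$ and any $0<\delta<1$, tables with $O(r^3/\delta)$ rows and columns. For all but finitely many $\alpha\le 1-\delta$, their posterior converges, up to relabelling, to a single point which determines the first $\Omega(r^2)$ binary digits of $\alpha$. The upper bound holds however many states the observed variables have.

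## 1 Introduction

When the middle variable of the network $Y_1\to Y_2\to Y_3$ is never recorded, many parameter values explain the data equally well. Settimi and Smith (1998) described this unidentifiable space. For a regular table of rank $r$, fitted with $r$ hidden states, it is a ridge of dimension $r(r-1)$ that reaches the boundary of the parameter space. They concluded that the posterior must be sensitive to the tails of a Dirichlet prior, but did not quantify the effect. We ask how many essentially different posteriors one table can produce as a single hyperparameter varies.

The space of explanations has since been studied by Mond, Smith and van Straten (2003) and by Krone and Kubjas (2021). Posterior asymptotics for unidentifiable models are the subject of singular learning theory (Rusakov and Geiger 2005, Watanabe 2009). There a Dirichlet hyperparameter is known to cause phase transitions when a mixture has redundant components (Rousseau and Mengersen 2011, Yamazaki and Kaji 2013, Watanabe and Watanabe 2022). These results exhibit one or a few critical values.

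For the present network, Hayashi (2021) computed the learning coefficient under a positive bounded prior and left non-uniform Dirichlet priors open. Hayashi, Maeda and Esaki (2026) bound the corresponding coefficient for nonnegative matrix factorisation under gamma priors. For complete data, Silander et al. (2007) found empirically that the selected graph is sensitive to the hyperparameter. We know of no earlier estimate of how the number of phases can grow with the number of hidden states.

We treat strictly positive tables in the model whose rank is $r$, so that no hidden state is redundant. For these the worst case is $2^{\Theta(r^2)}$ phases, exponential in the dimension of the ridge. Our examples are regular in the sense of Settimi and Smith, yet the posterior does not spread over the ridge. It collapses onto one of exponentially many boundary points, chosen by the binary digits of the hyperparameter. The results are stated in Section 2 and proved in Sections 3 to 5.

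Three ideas are borrowed. Polynomial systems have been encoded in nonnegative factorisations by Shitov (2016), although we need an encoding that also controls prior volumes. Quadratically many products are extracted from one matrix product by the degeneration of Strassen (1987). The upper bound uses the classical link between asymptotics of integrals and monodromy (Malgrange 1974).

## 2 Phases of the posterior distribution

Let $Y_i$ have $r_i$ states and write $r=r_2\ge2$. The conditional distributions $p(Y_2|Y_1)$ and $p(Y_3|Y_2)$ are row-stochastic matrices $A$ and $B$. The pairs $\theta=(A,B)$ form a polytope $\Theta$ of dimension $t=r_1(r-1)+r(r_3-1)$, and $\theta_e$ denotes a typical entry of either matrix. An *explanation* of the table $P=p(Y_3|Y_1)$ is a point of $\Theta$ with $AB=P$.

**Definition 1** A table $P$ is *admissible* if it is strictly positive, has rank $r$ and has an explanation. It is *regular* (Settimi and Smith 1998) if in some explanation $A$ or $B$ is strictly positive.

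We observe $N$ independent copies of $(Y_1,Y_3)$, with $p(Y_1)$ positive and $P$ admissible. A priori the rows of $A$ and $B$ are symmetric Dirichlet with parameter $\alpha>0$, independent of each other and of $p(Y_1)$. If $N_{ik}$ are the cell counts, put

$$Z_\alpha(U)=\int_U\prod_{i,k}\Big(\frac{(AB)_{ik}}{P_{ik}}\Big)^{N_{ik}}\prod_e\theta_e^{\alpha-1}\,d\theta,\qquad V_\alpha(\epsilon;U)=\int_{U\cap\{\|AB-P\|\le\epsilon\}}\prod_e\theta_e^{\alpha-1}\,d\theta .$$

We omit $U$ when it is the whole space. The posterior is $\Pi_\alpha(U)=Z_\alpha(U)/Z_\alpha$.

Norms are Euclidean, and $\asymp$ means that a ratio stays between two positive constants. In asymptotic estimates, constants may depend on everything except $\epsilon$ and $N$. Constants in bounds on sizes are absolute.

**Lemma 1** *We have $V_\alpha(N^{-1/2})/Z_\alpha=O_P(1)$. If $V_\alpha(\epsilon;U)=O(\epsilon^\nu|\log\epsilon|^l)$ with $\nu,l\ge0$, then $Z_\alpha(U)=O_P(N^{-\nu/2}\log^lN)$.*

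**Proof** Put $u_{ik}=(AB)_{ik}/P_{ik}-1$ and $x=\sqrt N\|AB-P\|$. The $u_{ik}$ are bounded, so $\log(1+u_{ik})\le u_{ik}-cu_{ik}^2$. Near zero we also have $\log(1+u)\ge u-u^2$. Moreover $\sum u_{ik}\,\mathrm E N_{ik}=0$.

With probability as close to one as we wish, $|N_{ik}-\mathrm EN_{ik}|\le C\sqrt N$ for all cells. For large $N$ the log likelihood ratio is then at most $C'-c'x^2$ everywhere, and at least $-C'$ when $x\le1$. Hence

$$e^{-C'}V_\alpha(N^{-1/2};U)\le Z_\alpha(U)\le e^{C'}\sum_{j\ge0}e^{-c'j^2}V_\alpha\big((j+1)N^{-1/2};U\big).\qquad\square$$

For rational $\alpha$, Fact 1 in the Appendix gives $V_\alpha(\epsilon)\asymp\epsilon^{\nu(\alpha)}|\log\epsilon|^{l(\alpha)}$ with $l(\alpha)$ an integer. By Hölder's inequality $\nu$ is concave, so it extends continuously to $(0,\infty)$. Since $V_\alpha$ is monotone in $\alpha$, we have $V_\alpha(\epsilon)=\epsilon^{\nu(\alpha)+o(1)}$ for every $\alpha>0$. The number $\nu(\alpha)/2$ is the learning coefficient of the conditional model.

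**Definition 2** A *phase* of $P$ is a maximal open interval on which $\nu$ is affine.

Phases have a direct inferential meaning. Limits of posteriors are taken in probability as $N\to\infty$.

**Proposition 1** *If $\alpha$ and $\alpha'$ lie in the same phase, then for any events $U_N$ we have $\Pi_\alpha(U_N)\to0$ if and only if $\Pi_{\alpha'}(U_N)\to0$. If they lie in different phases, the total variation distance between the two posteriors tends to one.*

**Proof** On a phase, $\log(\epsilon^{-\nu(\alpha)}V_\alpha(\epsilon))$ is convex in $\alpha$. So $l$ is convex and integer-valued on the rational points of the phase, and is therefore constant. A family of convex functions that is bounded at each rational point is bounded at every point. By Lemma 1, $Z_\alpha$ thus has exact order $N^{-\nu(\alpha)/2}\log^lN$ throughout the phase.

Write $\alpha'=b\alpha+(1-b)\alpha''$, with $0<b<1$ and $\alpha''$ in the phase. Hölder's inequality gives

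$$\Pi_{\alpha'}(U)\le\Pi_\alpha(U)^b\,Z_\alpha^bZ_{\alpha''}^{1-b}/Z_{\alpha'}=O_P(1)\,\Pi_\alpha(U)^b .$$

For different phases, $\nu((\alpha+\alpha')/2)>(\nu(\alpha)+\nu(\alpha'))/2$. The Hellinger affinity $Z_{(\alpha+\alpha')/2}/\sqrt{Z_\alpha Z_{\alpha'}}$ then tends to zero. □

**Example 1** Let $r=2$. The line through the rows of $P$ meets the probability simplex in a segment. An explanation places one row of $B$ on this segment at each side of the rows of $P$, so up to relabelling the explanations form a rectangle. Each $\theta_e$ is either bounded away from zero or comparable with the distance to one side of the rectangle.

Let $k$ be the larger of the numbers of entries vanishing on two opposite sides, and define $k'$ from the other two sides. Lemma 3 below gives

$$\nu(\alpha)=t-2+\min\{0,1-k(1-\alpha)\}+\min\{0,1-k'(1-\alpha)\}.$$

So there are at most three phases, whatever the size of the table. □

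With more hidden states the number of phases can grow very quickly.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $n\ge1$, $0<\delta<1$ and $r\ge C\sqrt n$. Then there are a regular admissible rational table with $r_1=r_3\le Cr^3/\delta$, and boundary explanations $\theta_c$ for $c\in\{0,1\}^n$, such that:*

*(i) no two of the $\theta_c$ differ by a relabelling of the hidden states;*

*(ii) if $\alpha\in(0,1-\delta]$ is not a multiple of $2^{-n}$, and $c$ lists its first $n$ binary digits, then $\Pi_\alpha$ converges weakly to the uniform distribution on the $r!$ relabellings of $\theta_c$.*

**Theorem 2** *There is an absolute constant $C$ such that, for every admissible table and all $r_1,r_3$, the function $\nu$ is piecewise affine on $(0,\infty)$ with at most $2^{Cr^2}$ phases.*

By Proposition 1, the table of Theorem 1 has at least $\lfloor(1-\delta)2^n\rfloor$ phases. So the maximal number of phases is $2^{\Theta(r^2)}$ as $r\to\infty$. Since $r_1=r_3$, the prior in Theorem 1 is the usual BDeu prior with equivalent sample size $\alpha rr_1$.

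## 3 Reparametrising the approximate explanations

We need changes of variables that are accurate only to order $\epsilon$.

**Definition 3** A *system* has a domain $\mathcal X$ of dimension $d$, which is a polytope or an open subset of an affine space. It also has an *error* $K\ge0$ and finitely many *weights* $h_e$. These functions are locally Lipschitz, and $\{K\le\epsilon\}$ is compact for small $\epsilon$. The *count* of the system is

$$M(\epsilon;U)=\epsilon^{-d}\int_{U\cap\{K\le\epsilon\}}W_\epsilon^{\alpha-1},\qquad W_\epsilon=\prod_e(|h_e|+\epsilon).$$

For a list of equations $f=0$ and inequalities $h\ge0$, the error is the largest violation and the weights are the functions $h$.

We say that $M$ *concentrates* on a finite set $F$ if, for some $\mu$ and some $\gamma>0$, we have $M(\epsilon)\asymp\epsilon^\mu$, while $M(\epsilon;U)=O(\epsilon^{\mu+\gamma})$ whenever $U$ avoids a neighbourhood of $F$. We use the same term for $V_\alpha$.

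**Lemma 2** *Given two systems, suppose that for each small $\epsilon$ there is a map $\phi:\{K\le\epsilon\}\to\mathcal X'$ with*

$$K'(\phi x)\le C\epsilon,\qquad|h'_e(\phi x)-h_e(x)|\le C\epsilon,\qquad\|x-y\|\le C(\|\phi x-\phi y\|+\epsilon).$$

*Then $M(\epsilon;U)\le C'M'(C'\epsilon;U')$ whenever $U'$ contains the $\epsilon$-neighbourhood of the image of $U$.*

**Proof** Take a maximal $3C\epsilon$-separated subset $\mathcal T$ of $U\cap\{K\le\epsilon\}$. On a ball of radius $O(\epsilon)$ the function $W_\epsilon$ varies by a bounded factor. So $M(\epsilon;U)$ is at most a constant times

$$\sum_{x\in\mathcal T}W_\epsilon(x)^{\alpha-1}.\tag{1}$$

The open $\epsilon$-balls of $\mathcal X'$ around the points $\phi x$, $x\in\mathcal T$, are disjoint and have volume $\asymp\epsilon^{d'}$. They lie in $U'\cap\{K'\le C'\epsilon\}$, and on them $W'_{C'\epsilon}\asymp W_\epsilon(x)$. So (1) is at most a constant times $M'(C'\epsilon;U')$. □

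Two systems are *equivalent* if such maps exist in both directions. Their counts then agree up to constant factors in the value and in $\epsilon$, which we write $M\approx M'$. Taking $\phi$ to be the identity shows that $M$ also agrees with (1) in this sense.

The Dirichlet mass of a ball of radius $\asymp\epsilon$ around $\theta\in\Theta$ is $\asymp\epsilon^t\prod(\theta_e+\epsilon)^{\alpha-1}$. Hence, by the same proof, $\epsilon^{-t}V_\alpha$ may be used in Lemma 2 as the count of the system on $\Theta$ with error $\|AB-P\|$ and weights $\theta_e$.

Let $\mathcal G$ be the group of invertible $r\times r$ matrices with $G\mathbf1=\mathbf1$. Write $P=A_0B_0$, where $A_0$ has $r$ columns and both factors have unit row sums. Negative entries are allowed. Put $\theta(G)=(A_0G,G^{-1}B_0)$.

**Lemma 3** *The system on $\Theta$ is equivalent to the system of inequalities $\theta_e(G)\ge0$ on $\mathcal G$, by maps under which $\theta=\theta(G)+O(\epsilon)$. In particular*

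$$V_\alpha(\epsilon)\approx\epsilon^{t-r(r-1)}\int_{\theta(G)\ge-\epsilon}\prod_e(|\theta_e(G)|+\epsilon)^{\alpha-1}\,dG.\tag{2}$$

**Proof** Let $A_0^-$ be a left inverse of $A_0$ and $B_0^-$ a right inverse of $B_0$. If $\theta(G)\ge-\epsilon$, then $\theta(G)$ is bounded, and hence so are $G$ and $G^{-1}$. The nearest point of $\Theta$ is within $O(\epsilon)$ of $\theta(G)$, and this gives one map.

Conversely, let $\|AB-P\|\le\epsilon$ and put $G=A_0^-A$. Then $G\mathbf1=\mathbf1$ and $GBB_0^-=I+O(\epsilon)$, so $G^{-1}=BB_0^-+O(\epsilon)$. From $GB=B_0+O(\epsilon)$ and $ABB_0^-=A_0+O(\epsilon)$ we obtain $(A,B)=\theta(G)+O(\epsilon)$. □

If $P$ has a strictly positive explanation, (2) gives $\nu(\alpha)=t-r(r-1)$ for all $\alpha\ge1$. This is why Theorem 1 concerns $\alpha<1$.

## 4 Examples with exponentially many phases

In this section $0<\alpha<1$ and $\beta=1-\alpha$. We first build a polynomial system whose count selects the digits of $\alpha$. We then express it through a matrix $G$, and finally through a table. None of these objects depends on $\alpha$.

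### 4.1 A system that reads binary digits

For $c\in\{0,1\}^n$ let $m(c)=1+\sum_i(1-c_i)2^{n+1-i}$. This runs through the odd positive integers below $2^{n+1}$. The polynomial

$$\psi(s,w)=w\prod_{i=1}^n\big(s_i+(1-s_i)w^{2^{n+1-i}}\big)$$

satisfies $\psi(c,w)=w^{m(c)}$. Let $\rho$ be a power of two and $E=2^{2n+3}\rho$. Consider a circuit with inputs $w,s_1,\dots,s_n$ that computes

$$v=\psi(s,\psi(s,w)),\qquad g=\psi(s,w)^{2^{n+2}\rho},\qquad\tau=w^E,\qquad b_i=s_i(1-s_i).$$

Each gate multiplies two affine functions, each of at most two earlier nodes. By repeated squaring $O(n+\log\rho)$ gates suffice, and all of them vanish when $w=0$ and $s$ is binary. After padding with zero gates, we may take the number of gates to be $q^2$, where $q=O(\sqrt n)$, and arrange that

$$40T\le\rho<80T,\qquad T=q^2+n+1.$$

From now on the $T$ nodes are independent real variables, and $v,g,\tau,b_i$ are names of particular nodes. Index the gates as $z_{id}$ for $1\le i,d\le q$, and let $a_{id},a'_{id}$ be their affine factors. Define matrices $S,S'$ of order $3q$ by

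$$S_{i,i+d}=\tau^{d^2}a_{id},\qquad S'_{i+d,i+2d}=\tau^{d^2}a'_{id},$$

with zeros elsewhere. The term of $(SS')_{i,i+2d}$ with middle index $i+d+j$ carries the factor $\tau^{2d^2+2j^2}$. Therefore

$$\tau^{2d^2}z_{id}-(SS')_{i,i+2d}=\tau^{2d^2}F_{id},\qquad F_{id}=z_{id}-a_{id}a'_{id}-\tau^2R_{id},\tag{3}$$

for some polynomials $R_{id}$.

Put $\omega=\tau^{2q^2}$ and introduce further variables $y\in\mathbb R^{\rho+2}$. Our system is

$$\begin{gathered}\tau^{2d^2}F_{id}=0,\qquad b_i=0,\qquad\omega^8=0,\qquad\|y\|^2-\omega^2v^2=0,\\ g\ge0,\qquad2\pm z\ge0\ \text{ for every node }z.\end{gathered}\tag{4}$$

The point $x_c$ with $s=c$ and all other coordinates zero is a solution. The variables $y$ reward large values of $\omega v$, while the weight $g$ rewards small values of $g$. The balance between the two will select $c$.

**Lemma 4** *If $\alpha$ is not a multiple of $2^{-n}$, and $c$ lists its first $n$ digits, then the count of (4) concentrates at $x_c$.*

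**Proof** We estimate the integral of $W_\epsilon^{-\beta}$ over $\{K\le\epsilon\}$. On this set the nodes are bounded and $\omega\le\epsilon^{1/8}$, so $\tau\to0$. Put $L=2q^2E$.

*Case I: $\omega\ge\epsilon^{1/4}$.* Here $|F_{id}|\le\epsilon/\omega\le\omega^3\le\tau^2$, so every gate is correct up to $O(\tau^2)$. Since $|b_i|\le\epsilon$, the vector $s$ is within $O(\tau^2)$ of some binary vector $c$. By induction along the circuit, every node is within $O(\tau^2)$ of its exact value at the input $(w,c)$. In particular $\tau=w^E+O(\tau^2)$.

Write $m=m(c)$. Both $m^2$ and $2^{n+2}\rho m$ are less than $E$, so

$$\tau\sim w^E,\qquad\omega\sim w^L,\qquad v\sim w^{m^2},\qquad g\sim w^{2^{n+2}\rho m},\tag{5}$$

and the point tends to $x_c$.

Near $x_c$, the $T$ functions $w,F_{id},b_i$ are smooth coordinates for the nodes. Indeed, $\tau^2R_{id}$ has zero differential at $x_c$, the circuit is triangular, and $s_i(1-s_i)$ has derivative $\pm1$. For fixed $w$ we have the following factors.

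- Each $F_{id}$ lies in an interval of length $O(\epsilon|w|^{-2d^2E})$, and each $b_i$ in one of length $2\epsilon$.
- Since $\omega^2v^2\ge\omega^3\ge\epsilon^{3/4}$, the vector $y$ fills a spherical shell of volume $\asymp\epsilon|\omega v|^\rho$.
- Since $g\ge\omega\ge\epsilon$ and the other weights are bounded away from zero, $W_\epsilon\asymp g$.

The contribution of $c$ is therefore at most a constant times

$$\epsilon^T\int_{|w|\le2\epsilon^{1/(8L)}}|w|^{e(c)}dw,\qquad e(c)=\rho L-2E\sum_{i,d}d^2+\rho\,(m^2-2^{n+2}\beta m).\tag{6}$$

This order is attained. Take the points near $x_c$ with

$$\tfrac14\le w\,\epsilon^{-1/(8L)}\le\tfrac12,\qquad|F_{id}|\le\tfrac12\epsilon w^{-2d^2E},\qquad|b_i|\le\epsilon,$$

and with $y$ in the shell. Their nodes are correct up to $O(\tau^2+w^{7L})$, so (5) holds for them too. For small $\epsilon$ they therefore satisfy $K\le\epsilon$ and fall under Case I.

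In (6) we have $2E\sum d^2\le q^2L$, and the last term is less than $E$ in absolute value. Thus $e(c)>0$ and $e(c)+1\le(\rho+1)L$. The contribution of $c$ is $\asymp\epsilon^{\mu(c)}$, where

$$\mu(c)=T+\frac{e(c)+1}{8L}\le T+\frac{\rho+1}8 .$$

*Case II: $\omega<\epsilon^{1/4}$.* Now $\|y\|=O(\epsilon^{1/4})$ and $W_\epsilon^{-\beta}\le\epsilon^{-2T-1}$. The contribution is $O(\epsilon^{(\rho+2)/4-2T-1})$. Because $\rho\ge40T$, this exponent exceeds every $\mu(c)$.

Finally, $\mu(c)$ is an increasing affine function of $(m(c)-2^{n+1}\beta)^2$. As $2^{n+1}\beta$ is not an even integer, there is a unique nearest odd integer. It is $m(c)$ for the digit string $c$ of $\alpha$. □

### 4.2 The system in matrix form

A *form* is a linear function, with rational coefficients, of one column of $G$ or of one row of $G^{-1}$. We single out $2r$ forms,

$$\sigma_j=\sum_{i<j}G_{ij}+2\sum_{i>j}G_{ij},\qquad\sigma_{r+i}=\sum_{j\ne i}(G^{-1})_{ij}\qquad(1\le i,j\le r).$$

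Let $\mathcal N\subset\mathcal G$ be the set where all entries of $G-I$ and $G^{-1}-I$ have absolute value less than $1/(8r)$.

**Lemma 5** *Let $r\ge Cq$ for a suitable absolute constant $C$. There are $O(r^2)$ forms $f$ and $2T+1$ forms $h$ such that the system*

$$\sigma_1=\dots=\sigma_{2r}=0,\qquad f=0,\qquad h\ge0\tag{7}$$

*on $\mathcal N$ has distinct rational solutions $G_c$, and its count concentrates at $G_c$ for $\alpha$ and $c$ as in Lemma 4. All its solutions can be placed in any prescribed neighbourhood of $I$.*

**Proof** *Step 1: one matrix product.* By (3), the multiplications in (4) are carried out by the following matrix products, each of order $O(q)$.

- One product of diagonal matrices gives $\omega^8$, $\omega^2v^2$ and all the powers $\tau^{d^2}$ and $\tau^{2d^2}$, using $\tau^{(d+1)^2}=\tau^{d^2}\tau^{2d+1}$.
- Three products multiply the arrays $(a_{id})$, $(a'_{id})$ and $(z_{id})$ by diagonal matrices of these powers.
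- One product is $SS'$.
- One product multiplies a square array containing $y$ by its transpose. Its trace is $\|y\|^2$.

Take their direct sum $H_1H_2=H_3$. Let every entry of $H_3$, and every entry of $H_1,H_2$ that is not identically zero, be a separate new variable. All remaining relations are affine.

Introduce partial sums and chains of copies. We then have $O(q^2)$ variables and affine equations, with at most three variables in each equation and a bounded number of equations containing each variable. Store any variables not yet in a matrix in an extra diagonal block of $H_1$, facing a zero block of $H_2$. The matrices still have order $O(q)$. Each new variable is defined by one equation as a polynomial in earlier ones, and the other equations are those of (4).

*Step 2: single rows and columns.* Split $r-2$ indices into consecutive groups numbered $0,\dots,4$, the last four having the size of the $H_i$. For a small rational $\kappa>0$, let $D$ have blocks

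$$D_{12}=D_{14}=\kappa H_1,\qquad D_{23}=\kappa H_2,\qquad D_{13}=\kappa^2H_3 .$$

The blocks $D_{03}$ and $D_{04}$ are specified below, and all others are zero. Then $(I+D)^{-1}=I+D'$ with $D'=-D+D^2$, and $D^2$ is supported in block $(1,3)$.

The zero pattern is a set of conditions on single columns of $D$. Given this pattern, the relations $D_{12}=D_{14}$ and $H_1H_2=H_3$ read $D'_{12}=D'_{14}$ and $D'_{13}=0$. These are conditions on single rows of $D'$.

Every variable sits in a column of group 3 or 4, and each such column meets $O(q)$ affine equations. Colour the equations greedily with $O(q)$ colours, so that equations sharing a column have different colours. Assign a row of group 0 to each colour. Suppose an equation assigned to row $i$ reads $\sum_j\ell_j=\ell_0$, where $\ell_0$ is constant and $\ell_j$ is linear in the variables of column $j$. Impose it through the entrywise conditions

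$$D_{ij}=\kappa\ell_j,\qquad-\sum_jD'_{ij}=\kappa\ell_0,$$

with $j$ running over the columns that it meets. Set the unused entries of group 0 to zero.

*Step 3: the matrix $G$.* Put

$$G=\begin{pmatrix}1&-\mathbf1^\top D&\mathbf1^\top D\mathbf1\\0&I+D&-D\mathbf1\\0&0&1\end{pmatrix}.\tag{8}$$

This matrix is upper triangular, with unit diagonal and unit row and column sums. Hence every $\sigma_j$ vanishes. The central block of $G^{-1}$ is $I+D'$.

The forms $f$ are the entries of $G$ below the diagonal, together with the conditions of Step 2 on off-diagonal entries. The forms $h$ are the inequalities of (4). In each case we make the condition linear by multiplying its constant term by the diagonal entry of the column or row concerned.

This defines a polynomial map $x\mapsto G(x)$ on the variables of (4), and $x$ can be read from the entries of $G(x)$. It takes points with error $\epsilon$ to points with error $O(\epsilon)$. For small $\kappa$ these images are as close to $I$ as we wish.

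Conversely, let $G\in\mathcal N$ satisfy (7) up to $\epsilon$. Since $G^{-1}\mathbf1=\mathbf1$, we have $(G^{-1})_{ii}=1-\sigma_{r+i}=1+O(\epsilon)$. As $G$ is triangular up to $O(\epsilon)$, also $G_{ii}=1+O(\epsilon)$. The column sums are then $1+O(\epsilon)$, so $G$ has the shape (8) up to $O(\epsilon)$. All entries are bounded, so following the defining equations in order gives $G=G(x)+O(\epsilon)$, where $x$ satisfies (4) up to $O(\epsilon)$. The weights agree up to $O(\epsilon)$. Lemmas 2 and 4 now give the result with $G_c=G(x_c)$. □

### 4.3 The table

Let $J_\eta=I+\eta\mathbf1\mathbf1^\top$. Choose a rational $\eta>0$ so small that

$$G\in\mathcal G,\quad J_\eta G\ge0,\quad G^{-1}J_\eta\ge0\tag{9}$$

forces $G$ into $\mathcal N$ after a permutation of its columns. This is possible because the two matrices in (9) have row sums $1+r\eta$ and product $J_\eta^2$. As $\eta\to0$, their limit points are mutually inverse stochastic matrices, and hence permutations.

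The differentials of $\sigma_1,\dots,\sigma_{2r}$ at $I$ are independent. Indeed, the off-diagonal entries are coordinates on $\mathcal G$, and a relation $\sum a_j\,d\sigma_j+\sum b_i\,d\sigma_{r+i}=0$ says that $b_i=a_j$ for $i<j$ and $b_i=2a_j$ for $i>j$. Then $a_2=b_1=a_4=b_3=2a_2$, so $a_2=0$, and all the other coefficients vanish in turn.

Apply Lemma 5 with a neighbourhood of $I$ on which these differentials stay independent and the $2r^2$ entries in (9) stay positive. Put

$$k=2T+1+2r^2+\lceil(r^2+1)/\delta\rceil .$$

For a large integer $\Lambda$, list the forms

$$\Lambda\sigma_j\pm f,\qquad\Lambda\sigma_j+h,\qquad k\text{ copies of each of }\sigma_1,\dots,\sigma_{2r},\tag{10}$$

where $f$ or $h$ is paired with the $\sigma_j$ of its own column or row.

Each listed form is one entry of $aG$ for a row vector $a$, or one entry of $G^{-1}b$ for a column vector $b$. For $\sigma_j$ itself, the other $r-1$ entries exceed $1/2$ on $\mathcal N$. Hence for large $\Lambda$ the other entries are bounded below on $\mathcal N$ by a positive constant, for every form in (10).

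Let $A_0$ consist of these rows $a$ and the rows of $J_\eta$, each divided by its sum, which is positive. Let $B_0$ consist of the columns $b$ and the columns of $J_\eta$, all multiplied by a small positive rational number, together with a last column that makes the row sums one. The last column of $G^{-1}B_0$ is then close to $\mathbf1$ on $\mathcal N$. By including extra rows $\mathbf1^\top$ or columns $\mathbf1$ before normalising, we arrange that $r_1=r_3=O(r^3/\delta)$. Define

$$P=A_0B_0,\qquad\theta_c=\theta(G_c).$$

The table has rank $r$ because $J_\eta$ is invertible. Each $\theta_c$ is a boundary explanation, with at most one zero in each row of $A$ and each column of $B$. As $r\ge3$, the table is strictly positive.

For regularity, choose a direction at one $G_c$ in which every $\sigma_j$ has derivative one. If $\Lambda$ is large, all the forms (10) increase in this direction, and a short step gives a strictly positive explanation.

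Finally, the $G_c$ are distinct, and the images of $\mathcal N$ under column permutations are disjoint. This proves part (i) of Theorem 1.

### 4.4 The limit of the posterior

We now prove part (ii). By compactness, for small $\epsilon$ the domain of (2) lies in the $r!$ permuted copies of $\mathcal N$. These contribute equally, so we consider $\mathcal N$ alone.

Let $K$ and $W_\epsilon$ belong to the system (7), and put

$$\mathcal I(\lambda;U)=\int_{U\cap\{K\le\lambda\}}W_\lambda^{-\beta}\,dG .$$

By Lemma 5, $\mathcal I(\lambda)\asymp\lambda^\mu$, and $\mathcal I(\lambda;U)=O(\lambda^{\mu+\gamma})$ when $U$ avoids a neighbourhood of $G_c$. These estimates extend to any bounded range of $\lambda$. A ball around $G_c$ shows that $\mu\le r(r-1)$, and we may take $\gamma\le1$.

Suppose that $G\in\mathcal N$ and $\theta(G)\ge-\epsilon$. Put $\lambda=\epsilon+\max_j|\sigma_j|$. The inequalities for the forms (10) give $K(G)\le C\lambda$. Let $k_0$ be the number of forms in (10) that do not contain an $h$. The integrand of (2) has the following factors.

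- These $k_0$ forms contribute $O(\epsilon^{-\beta k_0}(\epsilon/\lambda)^{\beta k})$, since $k$ of them are copies of the largest $\sigma_j$ in absolute value.
- The forms containing an $h$ contribute $O((\lambda/\epsilon)^{\beta(2T+1)}W_\lambda^{-\beta})$, since $|h|+\lambda\le C(\lambda/\epsilon)(|\Lambda\sigma_j+h|+\epsilon)$.
- The entries in (9) are bounded away from zero when $\lambda$ is small. In all cases they therefore contribute $O((\lambda/\epsilon)^{2\beta r^2})$.
- All other entries contribute a bounded factor.

Since $\beta\ge\delta$, the choice of $k$ bounds the integrand by $C\epsilon^{-\beta k_0}(\epsilon/\lambda)^{r^2+1}W_\lambda^{-\beta}$. Splitting into the ranges $2^j\epsilon\le\lambda<2^{j+1}\epsilon$, we find that its integral over $U$ is at most

$$C\epsilon^{-\beta k_0}\sum_j2^{-j(r^2+1)}\,\mathcal I(C2^j\epsilon;U).$$

This is $O(\epsilon^{\mu-\beta k_0})$ in general, and $O(\epsilon^{\mu+\gamma-\beta k_0})$ when $U$ avoids a neighbourhood of $G_c$.

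In the other direction, if $K(G)$ is at most a small multiple of $\epsilon$, then $\theta(G)\ge-\epsilon$ and the integrand is $\asymp\epsilon^{-\beta k_0}W_\epsilon^{-\beta}$. So the whole integral has exact order $\epsilon^{\mu-\beta k_0}$.

By Lemmas 2 and 3, $V_\alpha$ concentrates on the relabellings of $\theta_c$. By Lemma 1, the posterior mass outside any neighbourhood of these points tends to zero. The posterior is invariant under relabelling, so the points receive equal mass. This proves Theorem 1. □

## 5 A bound for tables of any size

To prove Theorem 2 we show that the affine pieces of $\nu$ have intercepts of bounded denominator, lying in a bounded range. The first step removes the dependence on $r_1$ and $r_3$.

Let $\mathcal X$ be the set of triples $(G,H,e)$, with $G$ and $H$ square of order $r$, such that

$$G\mathbf1=H\mathbf1=\mathbf1,\qquad0\le e\le1,\qquad A_0G+e\ge0,\qquad HB_0+e\ge0,$$

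where $e$ is added to every entry. This is a polytope of dimension $d=2r(r-1)+1$. Take as weights the entries of the last two matrices, and as error $\sqrt Q$, where $Q=\|GH-I\|^2+e^2$. The maps $G\mapsto(G,G^{-1},\epsilon)$ and $(G,H,e)\mapsto G$ show that this system is equivalent to that of Lemma 3. So $V_\alpha\approx\epsilon^tM$.

Subdivide $\mathcal X$ barycentrically. The vertices of a simplex of the subdivision are the barycentres of an increasing chain of faces. Let $x_0,\dots,x_d$ be the corresponding barycentric coordinates, and put $y_j=x_j+\dots+x_d$. A nonnegative affine function that vanishes at the barycentre of a face vanishes on that whole face. Hence on the simplex each weight is $\asymp y_j$ for some $j$. Thus $\epsilon^dM(\epsilon)$ is comparable with a finite sum of integrals over the standard simplex, of the type

$$\int_{Q\le\epsilon^2}\prod_{j=0}^d(y_j+\epsilon)^{k_j(\alpha-1)}\,dx,\tag{11}$$

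where the $k_j$ are nonnegative integers and $Q\ge0$ has degree at most four.

**Lemma 6** *Let $\alpha=a/p$ with $a$ a positive integer and $p$ prime. If (11) is $\asymp\epsilon^\mu|\log\epsilon|^l$, then $p\mu$ is rational with denominator at most $b_0=8\cdot17^{16d+28}$.*

The proof is in Appendix A2.

**Proof of Theorem 2** By Fact 1 and Lemma 6, $p\,\nu(a/p)$ has denominator at most $b_0$. So the chord of $\nu$ over $[a/p,(a+1)/p]$ has a slope with denominator at most $b_0^2$. Such rational numbers form a closed discrete set. Letting $p\to\infty$ shows that the derivative of $\nu$ lies in this set wherever it exists. Being concave, $\nu$ has finitely many affine pieces on each compact interval.

On a phase write $\nu(\alpha)=t+c+w(\alpha-1)$. Take two distinct large primes $p,p'$, with points $a/p$ and $a'/p'$ in the phase. We have

$$pc=p\,\nu(a/p)-pt-w(a-p),$$

and similarly for $p'c$. Since $c$ is an integer combination of $pc$ and $p'c$, its denominator is at most $b_0^4$.

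Next we show that $-d\le c\le0$. By concavity $t+c\ge\nu(1)$, and $\nu(1)\ge t-d$ because $M=O(\epsilon^{-d})$ when $\alpha=1$. For the other inequality, note that the set $\mathcal T$ in (1) does not depend on $\alpha$. For $\kappa>1$,

$$\sum_{\mathcal T}W_\epsilon^{\kappa(\alpha-1)}\le\Big(\sum_{\mathcal T}W_\epsilon^{\alpha-1}\Big)^\kappa .$$

Take $\alpha$ in the phase and $\kappa$ close to one. Comparing exponents gives $c\ge\kappa c$, so $c\le0$.

There are therefore at most $(d+1)b_0^8$ possible values of $c$. Each belongs to at most two phases. Indeed, among three distinct lines through one point, the line of middle slope lies strictly above one of the others except at that point, so it cannot be a piece of a function lying below all three. The number of phases is at most $2(d+1)b_0^8=2^{O(r^2)}$. □

## 6 Conclusions

For admissible tables, the worst-case number of phases is exponential in the dimension $r(r-1)$ found by Settimi and Smith, and adding observed states cannot raise it beyond this order. The effect occurs among priors in common use. With $\delta=1/4$, exponentially many of the phases in Theorem 1 lie between $\alpha=1/2$ and the uniform prior $\alpha=1$. The competing limits are not relabellings of one another, so ordering the hidden states does not reconcile them.

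These are worst-case asymptotic statements. Our tables are highly structured, and the gaps between the exponents in Lemma 4 are exponentially small. We make no claim about typical tables or moderate samples. The constants in the two exponential bounds do not match, and Theorem 2 does not cover tables with zero cells or models with redundant hidden states.

## Appendix

### A1 Results used from geometry

**Fact 1** (Comte, Lion and Rolin 2000) The finite volumes of the members of a semialgebraic family of sets are given by a polynomial in globally subanalytic functions of the parameters and their logarithms. Apply this to the region under a graph, and use Puiseux expansions. If $J(\epsilon)$ is the finite integral of a nonnegative semialgebraic function of $(x,\epsilon)$ with respect to $x$, then for small $\epsilon>0$

$$J(\epsilon)=\sum_{l=0}^{l_0}\phi_l(\epsilon^{1/b})(\log\epsilon)^l,$$

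with $b$ a positive integer and the $\phi_l$ meromorphic at zero.

**Fact 2** (Verdier 1976, Corollaire 5.1) A morphism from a complex algebraic variety to $\mathbb C$ is a locally trivial topological fibration over the complement of a finite set.

**Fact 3** (Milnor 1963, Theorems 3.5 and 6.6) On a smooth submanifold that is closed in Euclidean space, the squared distance from almost every point is a proper Morse function. The manifold has the homotopy type of a CW complex with one cell for each critical point.

**Fact 4** (Milnor 1964) A real algebraic subset of $\mathbb R^m$ defined by equations of degree at most $k$ has at most $k(2k-1)^{m-1}$ connected components.

### A2 Proof of Lemma 6

Denote (11) by $\mathcal I(\epsilon)$. The substitution $x_j=z_{2j}^2+z_{2j+1}^2$ carries the uniform measure on the sphere $\mathbb S^{2d+1}$ to the uniform measure on the simplex. After it, $Q$ has degree at most eight and the $y_j$ are quadratic. Let $\Omega$ be the volume form of the sphere, and for a large integer $R$ put

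$$J(\epsilon)=\int_{\mathbb S^{2d+1}}(Q+\epsilon^2)^{-R}\prod_j(y_j+\epsilon)^{k_j(\alpha-1)}\,\Omega .$$

The region $Q\le\epsilon^2$ contributes $\asymp\mathcal I(\epsilon)$ to $\epsilon^{2R}J(\epsilon)$. The region $2^{i-1}\epsilon<\sqrt Q\le2^i\epsilon$ contributes $O(4^{-iR}2^{ik}\mathcal I(2^i\epsilon))$, where $k=|\alpha-1|\sum k_j$. So $\epsilon^{2R}J\asymp\mathcal I$ when $R$ is large. By Fact 1, $\mu$ is rational, and $J$ has a convergent expansion with leading term $c_0\epsilon^{\mu-2R}(\log\epsilon)^l$, where $c_0\ne0$.

For complex $\epsilon$, let $X_\epsilon$ be the complex quadric $\sum z_j^2=1$ with the zeros of $Q+\epsilon^2$ and of every $y_j+\epsilon$ removed. Adjoining the reciprocals of these functions embeds $X_\epsilon$ as a closed submanifold of $\mathbb C^{3d+4}$. It is defined there by $d+3$ equations of degree at most nine, with independent differentials.

The critical points of a generic squared distance correspond to the isolated solutions of a real Lagrange system, of degree at most nine in $8d+14$ unknowns. By Facts 3 and 4, $X_\epsilon$ has the homotopy type of a complex with at most $m_0=17^{8d+14}$ cells. The equation

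$$\xi^p=\prod_j(y_j+\epsilon)^{k_j(a-p)}$$

defines a $p$-sheeted covering $\widetilde X_\epsilon$ of $X_\epsilon$. Hence $H_{2d+1}(\widetilde X_\epsilon;\mathbb Q)$ has dimension at most $pm_0$.

For $\epsilon>0$, $J(\epsilon)$ is the integral of the holomorphic top-degree form $\xi(Q+\epsilon^2)^{-R}\Omega$ over the lift of the real sphere with $\xi>0$. By Fact 2, the family $\widetilde X_\epsilon$ is locally trivial over a small punctured disc. Integrals of this form over transported homology classes depend holomorphically on $\epsilon$. At a fixed small $\epsilon_0>0$, the rational classes therefore give a $\mathbb Q$-vector space of germs, of dimension at most $pm_0$.

This space contains every continuation of $J$ around zero. By the deck transformations, it also contains their multiples by $p$th roots of unity. Continuing $j$ times around zero multiplies the leading coefficient $c_0$ by $e^{2\pi\mathrm ij\mu}$. Extracting that coefficient is a linear operation on these germs. So the $\mathbb Q$-span of the group generated by $e^{2\pi\mathrm i\mu}$ and $e^{2\pi\mathrm i/p}$ has dimension at most $pm_0$.

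This group is cyclic of order $pb$, where $b$ is the denominator of $p\mu$. With $\varphi$ denoting Euler's function, we obtain

$$(p-1)\varphi(b)\le\varphi(pb)\le pm_0 .$$

Thus $\varphi(b)\le2m_0$. Since $\varphi(b)\ge\sqrt{b/2}$, we conclude that $b\le8m_0^2=b_0$. □
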